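\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,times,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclarePairedDelimiter\norm{\|}{\|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bG}{\bar{\mathcal{G}}}

\title{\LARGE\bf Weakly Rigid Formation Control of $n$ Agents in
$d$-dimensional Space: Almost Global Convergence and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the gradient law for formations specified by distances and
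unsigned angles, whose almost global stability theory has been confined to three
agents in the plane. We treat any number of agents in any dimension $d\ge2$. On
a class of graphs that we call simplicial, and with analytic gains that act as
barriers, almost every solution converges exponentially to a desired formation.
This holds for every nondegenerate target if $d=2$, and for almost every target
if $d\ge3$. We also prove the converse in every dimension when each angle is
subtended by two distance constraints: among such weakly rigid graphs, only the
simplicial ones give almost global convergence for all weights and almost all
targets. The barriers cannot simply be omitted. With unit gains, three agents
collide in finite time from an open set of initial positions whenever the
desired angle is not a right angle.
\end{abstract}

\section{INTRODUCTION}

A team of mobile agents can hold a shape by keeping a few geometric quantities
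at desired values, and the simplest distributed way to do so is gradient descent
on the errors \cite{survey,krick}. In the \emph{weak rigidity} theory of Park,
Kim and Ahn \cite{park}, the quantities are distances and angles subtended by
pairs of those distances. Kwon, Trinh, Oh, Zhao and Ahn \cite{kwon} allowed
arbitrary angles and introduced the weak rigidity matrix. Their stability
theorem concerns three agents in $\R^2$ with two distances and one angle. Under
a standing assumption that agents are not collocated, it asserts exponential
convergence from all noncollinear initial positions.

Kwon and Ahn \cite{kwonahn} later obtained local stability for $n$ agents in
$\R^2$ and $\R^3$, but their almost global result is again for three agents in
the plane. Jing et al.\ \cite{jing} studied a related law based on inner
products. More is known when there are no angles. Chen, Belabbas and Ba\c{s}ar
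\cite{cbb} proved almost global convergence on triangulated Laman graphs in
$\R^2$, for monotone interactions whose potential is an equivariant Morse
function. They also raised the problem of describing the rigid graphs that can
be stabilized almost globally. A single simplex in higher dimension is treated
in \cite{psaa}. Recent global results in the plane \cite{zhao,lifted} use other
control laws.

Our contributions are the following. First, we show that the assumption on
collocation in \cite{kwon} does not follow from the initial condition
(Theorem~\ref{thm:collision}). We therefore allow state-dependent gains. Second,
we define \emph{simplicial} graphs and prove almost global exponential
convergence on them, for all $n>d\ge2$ and all analytic barrier gains
(Theorem~\ref{thm:stability}). Every nondegenerate target is allowed in the
plane, and almost every target in higher dimension. No Morse or monotonicity
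condition is needed. Finally, we prove that the class is exact in the setting of
\cite{park} (Theorem~\ref{thm:main}). On any other weakly rigid graph of that
setting, suitable constant weights make the law fail on open sets of targets and
initial positions. For $d\ge3$, this means that either there are no angles, or
all distances and all angles meet at one agent. The converse concerns
convergence for \emph{all} weights, and it does not exclude a law tuned to one
target.

Section~\ref{sec:back} sets up the control law and exhibits the collisions.
Section~\ref{sec:simp} defines simplicial graphs, and Section~\ref{sec:control}
proves convergence on them. The converse is in Section~\ref{sec:nec}, and
Section~\ref{sec:concl} concludes.

\emph{Preliminaries and Notations}: Throughout, $d\ge2$ and $n\ge d+1$. A graph
$\G=(\V,\E,\A)$ has vertices $\V=\{1,\dots,n\}$, edges $\E$ and angles $\A$. An
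angle $(k,i,j)=(k,j,i)$ has the \emph{apex} $k$, the \emph{legs} $(k,i)$ and
$(k,j)$, and the \emph{opposite pair} $(i,j)$. We call $\G$
\emph{edge-supported} if every leg is an edge, which is the setting of
\cite{park}. A \emph{constraint} is an element of $\E\cup\A$, and a
configuration is a vector $\p=(\p_1,\dots,\p_n)\in\R^{dn}$. An \emph{$s$-tree}
is a graph obtained from the complete graph $K_s$ by repeatedly joining a new
vertex to an existing clique of $s$ vertices. Minors are taken to be simple
graphs. We write $[i]=\{1,\dots,i\}$. ``Almost every'' refers to Lebesgue
measure.

\section{Background of the Gradient Law}\label{sec:back}

\subsection{Weak Rigidity Matrix and Gains}

Let $F_h(\p)=\norm{\p_i-\p_j}^2$ for an edge $h=(i,j)$. For an angle
$h=(k,i,j)$, let $F_h(\p)$ be the cosine of the angle between $\p_i-\p_k$ and
$\p_j-\p_k$. The vector $F_W=(F_h)$ is the weak rigidity function, and its
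Jacobian $R_W$ is the weak rigidity matrix \cite{kwon}.

Some angles are declared to be \emph{guarded}, meaning that they are not allowed
to reach $0$ or $\pi$. An angle must be guarded if its opposite pair is a leg of
some angle, and otherwise the choice is free. Put $I_h=(0,\infty)$ for an edge,
$I_h=(-1,1)$ for a guarded angle, and $I_h=[-1,1]$ for any other angle. The state
space $\X$ consists of the $\p$ in which all legs have nonzero length and
$F_h(\p)\in I_h$ for all $h$. It is open, and its complement is a null set.

A \emph{target} is a configuration $\q\in\X$ with no angle of $\A$ equal to $0$
or $\pi$. We put $y=F_W(\q)$ and $\e(\p)=F_W(\p)-y$. A \emph{gain} is a positive
real analytic function $g_h$ on $I_h$. With
$K(\p)=\operatorname{diag}(g_h(F_h(\p)))$, the control law is
\begin{equation}\label{eq:law}
\dot\p=-R_W(\p)^\top K(\p)\,\e(\p).
\end{equation}
This is $\dot\p=-\nabla V(\p)$, where
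\[
V=\sum_h f_h\circ F_h,\qquad
f_h(s)=\int_{y_h}^{s}g_h(\tau)(\tau-y_h)\,d\tau .
\]
The law of \cite{kwon} is the case $K=I$. As there, $\mathcal P^*$ denotes the
set where $\e=0$, and an equilibrium with $\e\ne0$ is \emph{incorrect}.

\begin{definition}[Admissible gains]
The gains are \emph{admissible} if each $f_h$ tends to $\infty$ at every end of
$I_h$ that does not belong to $I_h$.
\end{definition}

Admissibility does not depend on the target. One admissible choice is
$g_h(s)=1/s$ for edges, as in \cite{cbb}, with $g_h(s)=1/(1-s^2)$ for guarded
angles and $g_h=1$ for the other angles.

\subsection{Collisions under Unit Gains}

\begin{theorem}\label{thm:collision}
Let $d=2$, $n=3$, $\E=\{(1,2),(1,3)\}$, $\A=\{(1,2,3)\}$ and $K=I$. If the
desired angle is not $\pi/2$, then $\norm{\p_1-\p_2}$ tends to $0$ in finite time
from a nonempty open set of noncollinear initial positions.
\end{theorem}
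\begin{proof}
Let $r=\norm{\p_2-\p_1}$ and $s=\norm{\p_3-\p_1}$, and let $c$ be the cosine of
the angle. The errors are $e_1=r^2-y_1$, $e_2=s^2-y_2$ and $e_3=c-y_3$, where
$0<|y_3|<1$. Equation \eqref{eq:law} gives
\begin{align*}
\dot r&=-4e_1r-2e_2sc-(1-c^2)e_3/s,\\
\dot s&=-4e_2s-2e_1rc-(1-c^2)e_3/r,\\
\dot c&=-2(1-c^2)\Big[e_3\Big(\frac1{r^2}+\frac1{s^2}-\frac c{rs}\Big)
+\frac{e_2s}r+\frac{e_1r}s\Big].
\end{align*}
Choose $s_0>2\delta>0$ and $\gamma>0$ such that $e_2sy_3\ge\gamma$ for
$|s-s_0|\le2\delta$, and choose $M>\max|e_2s|$ on that interval. Put
$\eta=e_3/r$. On the region $0<r\le\varepsilon$, $|s-s_0|\le2\delta$,
$|\eta|\le M$, we have uniformly
\begin{gather*}
\dot r=-2e_2sy_3+O(r),\qquad \dot s=O(1),\\
r^2\dot\eta=-2(1-y_3^2)(\eta+e_2s)+O(r).
\end{gather*}
For small $\varepsilon$, it follows that $|c|<1$ and $\dot r\le-\gamma$ on the
region, and that $\eta\dot\eta<0$ where $|\eta|=M$. Moreover, $s$ changes by less
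than $\delta$ in time $\varepsilon/\gamma$. A solution that starts in the
interior with $|s-s_0|<\delta$ therefore stays in the region until $r\to0$, which
happens by the time $\varepsilon/\gamma$.
\end{proof}

\section{Simplicial Graphs}\label{sec:simp}

\begin{definition}[Simplicial graph in $\R^2$]
A graph is \emph{simplicial} in $\R^2$ if it can be grown from one edge as
follows. The initial edge is the first \emph{side}. Each step selects an existing
side $(i,j)$, called the \emph{base}, and creates a vertex $v$ with the sides
$(i,v)$ and $(j,v)$. It then adds one of these sets of constraints:
\begin{itemize}
\item \emph{distance extension}, allowed only if $(i,j)\in\E$: the edges $(i,v)$
and $(j,v)$;
\item \emph{mixed extension}: the edge $(i,v)$ and the angle $(i,j,v)$;
\item \emph{angle extension}: the three angles of the triangle $ijv$.
\end{itemize}
\end{definition}

The three-agent graph of \cite{kwon} is a single mixed extension. The angle
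extension is the weakly rigid 0-extension of \cite{kwon}, applied to a side and
completed by the third angle, whose desired value is determined by the other two.
A simplicial graph in $\R^2$ need not be edge-supported.

\begin{definition}[Simplicial graph in $\R^d$, $d\ge3$]
A graph is \emph{simplicial} in $\R^d$ if one of the following holds:
\begin{itemize}
\item $\A=\emptyset$ and $(\V,\E)$ is a $d$-tree;
\item $\G$ is a \emph{cone}: for some vertex $k$, the edges are all pairs
$(k,i)$, every angle has apex $k$, and the opposite pairs form a $(d-1)$-tree on
$\V\setminus\{k\}$.
\end{itemize}
Its \emph{sides} are the edges and the opposite pairs.
\end{definition}

In every case the sides form a $d$-tree, so there are $m=dn-\binom{d+1}2$ of
them. To run \eqref{eq:law}, an agent needs only the relative positions along its
sides, in its own coordinate frame. We number the vertices in the order of
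construction, with the apex of a cone first. The earlier neighbors of $w$ in the
$d$-tree form a clique $N_w$ of size $\min(w-1,d)$. A configuration is
\emph{nondegenerate} if each set $N_w\cup\{w\}$ is affinely independent. Let
$x(\p)\in\R^m$ list the squared side lengths, and let $R(\p)$ be its Jacobian.

\begin{lemma}\label{lem:rigid}
Let $\G$ be simplicial. On $\X$, $x$ is a smooth function of $F_W$. If $\p$ is
nondegenerate, then $R(\p)$ has rank $m$, and the null space of $R_W(\p)$
consists of the infinitesimal rigid motions.
\end{lemma}
\begin{proof}
The laws of cosines and sines give the side lengths one after another. If $\p$ is
nondegenerate, the vectors $\p_w-\p_i$, $i\in N_w$, are linearly independent for
every $w$. So the block triangular matrix $R(\p)$ has rank $m$. Its null space
has dimension $\binom{d+1}2$ and thus consists of the infinitesimal rigid
motions. By the first assertion, it contains the null space of $R_W(\p)$.
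\end{proof}

\begin{lemma}\label{lem:compact}
If $\G$ is simplicial and the gains are admissible, then every solution of
\eqref{eq:law} stays in a compact subset of $\X$. In particular, it exists for
all $t\ge0$.
\end{lemma}
\begin{proof}
The centroid is constant and $V$ is nonincreasing, so each $F_h$ stays in a
compact subset of $I_h$. It suffices to bound all sides from above and all legs
away from zero. For $d\ge3$ this is immediate. For $d=2$ we follow the
construction, noting that each base is an edge or a leg. In an angle extension
all three angles are guarded, so the law of sines makes the new sides comparable
to the base. In a mixed extension, the triangle inequality bounds $(j,v)$ from
above. If $(j,v)$ is a leg, then the angle $\theta$ at $i$ is guarded, and
$\norm{\p_j-\p_v}\ge\norm{\p_i-\p_v}\sin\theta$ gives the lower bound.
\end{proof}

\section{The Formation Control Problem on $n$-Agent Formations}
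\label{sec:control}

In this section $\G$ is simplicial in $\R^d$ and the target is nondegenerate. The
gains are fixed, and they are admissible only where this is stated.

\subsection{Equations of motion}

By the law of cosines, $F_W=\chi\circ x$ for an analytic map $\chi$. Hence
$V=\Phi\circ x$, where $\Phi=\sum_hf_h\circ\chi_h$. For $\omega\in\R^m$, let
$\Omega=\Omega(\omega)$ be the Laplacian matrix of the $d$-tree with the weights
$\omega$. For points $\p'_i$ in any $\R^a$,
\begin{equation}\label{eq:energy}
\omega^\top x(\p')=\p'^\top(\Omega\otimes I_a)\p' .
\end{equation}
Taking $\omega=\nabla\Phi(x(\p))$, we obtain
\begin{align}
\dot\p&=-R^\top\omega=-2(\Omega\otimes I_d)\p,\label{eq:stress}\\
\nabla^2V&=R^\top(\nabla^2\Phi)R+2\,\Omega\otimes I_d.\label{eq:hess}
\end{align}

\subsection{Analysis of the incorrect equilibrium points}

As in \cite{kwon,psaa}, we first find a negative eigenvalue of $\Omega$ and then
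transfer it to the Hessian. In those papers an incorrect equilibrium lies in a
hyperplane, and the normal direction does the transfer. Here it may span $\R^d$.

\begin{lemma}\label{lem:negative}
At an incorrect equilibrium $\p$, the matrix $\Omega$ has a negative eigenvalue.
\end{lemma}
\begin{proof}
We construct a smooth curve $x_\tau$, $0\le\tau\le1$, with $x_0=x(\p)$, such that
each $x_\tau$ is realized by points of some Euclidean space. The angles added by
angle extensions move at constant speed to their desired values. For every other
constraint, we let $F_h$ move at constant speed to $y_h$. These data determine
$x_\tau$ smoothly, as in Lemma~\ref{lem:rigid}.

If $\A=\emptyset$, the points $(\sqrt{1-\tau}\,\p_i,\sqrt\tau\,\q_i)\in\R^{2d}$
realize $x_\tau$. For a cone, apply the same formula to the unit vectors from the
apex, and then scale these to the prescribed edge lengths. For $d=2$, attach the
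triangles one by one. The triangle of a distance extension exists by the same
formula, because its three sides are edges. The triangle of any other extension
exists on every base of positive length. The bases do have positive length,
because guarded angles stay in $(0,\pi)$.

At $\tau=0$, the derivative of $\chi_h(x_\tau)$ has the sign of $-e_h$. Since
$\e\ne0$,
\[
\omega^\top\frac{dx_\tau}{d\tau}\Big|_{0}
=\sum_h g_h\,e_h\,\frac{d\chi_h(x_\tau)}{d\tau}\Big|_0<0 .
\]
Also $\omega^\top x_0=0$ by \eqref{eq:energy} and \eqref{eq:stress}. Thus
$\omega^\top x_\tau<0$ for small $\tau>0$, and \eqref{eq:energy} completes the
proof.
\end{proof}

We next eliminate the vertices in reverse order. For any $\omega\in\R^m$, put
$\Omega_n=\Omega(\omega)$. Let $\rho_w$ be the last row of the $w\times w$ matrix
$\Omega_w$, and call its last entry $\rho_{ww}$ the \emph{pivot}. If the pivot is
nonzero, $\Omega_{w-1}$ is its Schur complement. Otherwise $\Omega_{w-1}$ is
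obtained by deleting the last row and column. Since each $N_w$ is a clique, the
off-diagonal entries of these matrices are supported on sides. In particular,
$\rho_w$ is supported on $N_w\cup\{w\}$.

\begin{definition}[Regular target]
An equilibrium is \emph{unblocked} if the points of $N_w$ are affinely
independent for every $w$ with $\rho_w=0$. A nondegenerate target is
\emph{regular} if all equilibria in $\X$ are unblocked.
\end{definition}

\begin{lemma}\label{lem:psd}
If $\nabla^2V$ is positive semidefinite at an unblocked equilibrium $\p$, then so
is $\Omega$.
\end{lemma}
\begin{proof}
Call $\xi=(\xi_1,\dots,\xi_w)$ a \emph{flex of $[w]$} if
$(\p_i-\p_j)^\top(\xi_i-\xi_j)=0$ for all sides within $[w]$. We prove two
statements by downward induction on $w$:
\begin{itemize}
\item[(a)] $\sum_j(\Omega_w)_{ij}=0$ and $\sum_j(\Omega_w)_{ij}\p_j=0$ for all
$i\le w$;
\item[(b)] each flex $\xi$ of $[w]$ satisfies either
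$(\Omega_w\otimes I_d)\xi=0$ or $\xi^\top(\Omega_w\otimes I_d)\xi>0$.
\end{itemize}
For $w=n$, (a) follows from \eqref{eq:stress}. Statement (b) holds because
$(\nabla^2V)\xi=2(\Omega\otimes I_d)\xi$ for a flex, by \eqref{eq:hess}.

Suppose that $\rho_w=0$. Then $N_w$ is an affinely independent clique, so a flex
of $[w-1]$ agrees on $N_w$ with an infinitesimal rigid motion. That motion
extends the flex to $w$. Hence (a) and (b) pass to $\Omega_{w-1}$.

Suppose that $\rho_w\ne0$. By (a), $\rho_w$ is an affine dependence among the at
most $d+1$ points of $N_w\cup\{w\}$. These points therefore lie in a hyperplane.
Moving $w$ alone along its normal is a flex of $[w]$ that is not annihilated by
$\Omega_w\otimes I_d$. So $\rho_{ww}>0$ by (b). Put $\mu_i=-\rho_{wi}/\rho_{ww}$
for $i\in N_w$, so that $\sum\mu_i=1$ and $\p_w=\sum\mu_i\p_i$. Extend a flex
$\xi'$ of $[w-1]$ to $\xi$ by setting $\xi_w=\sum\mu_i\xi_i$. For $j\in N_w$,
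\[
(\p_w-\p_j)^\top(\xi_w-\xi_j)
=\sum_{i,l}\mu_i\mu_l(\p_i-\p_j)^\top(\xi_l-\xi_j).
\]
As $N_w$ is a clique, the last inner product is antisymmetric in $i$ and $l$. The
sum vanishes, so $\xi$ is a flex. Moreover,
$(\Omega_w\otimes I_d)\xi=((\Omega_{w-1}\otimes I_d)\xi',0)$. Thus (b) passes to
the Schur complement, and so does (a).

Each step has either a zero row or a positive pivot. Hence $\Omega$ is positive
semidefinite.
\end{proof}

\begin{lemma}\label{lem:regular}
Every nondegenerate target is regular if $d=2$, or if $d=3$ and $\G$ is a cone
with all angles guarded. In all cases, almost every target is regular.
\end{lemma}
\begin{proof}
In the first two cases each $N_w$ is affinely independent on all of $\X$. Indeed,
it is contained in a base or in the triple of a guarded angle, respectively.

Let $d\ge3$. There are exactly $m$ constraints, and the Jacobian $D\chi$ is
triangular and invertible. Since $\omega=D\chi^\top K(\chi(x)-y)$, we can recover
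$y$ from
\[
y=Y(x,\omega):=\chi(x)-K^{-1}(D\chi)^{-\top}\omega .
\]
Here $K$ is regarded as a function of $x$, and the smooth map $Y$ does not depend
on the target.

The set $\{(\p,\omega)\in\X\times\R^m:R(\p)^\top\omega=0\}$ is semialgebraic.
Partition it according to which sets of points are affinely dependent, which
pivots vanish, and which rows $\rho_w$ vanish. Each part is semialgebraic, and
hence a finite disjoint union of smooth manifolds \cite{bcr}. By Sard's theorem,
almost every $y\in\R^m$ is a regular value of
$(\p,\omega)\mapsto Y(x(\p),\omega)$ on all of these manifolds. The map $F_W$ is
a submersion at nondegenerate configurations, so almost every target gives such a
$y$.

Fix such a target and an equilibrium $\p$, and let $\Sigma$ be the manifold
containing $(\p,\omega)$. Let $L\subset\R^m\times\R^m$ be the image of its
tangent space under
$(\delta\p,\delta\omega)\mapsto(\delta x,\delta\omega)$, where
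$\delta x=R\,\delta\p$. As $y$ is a regular value, $\dim L\ge m$. The one-form
$\omega^\top dx$ vanishes on $\Sigma$, and so does its exterior derivative. Thus
the nondegenerate skew form
$\delta\omega^\top\delta x'-\delta\omega'^\top\delta x$ vanishes on $L$. It
follows that $L$ equals its own orthogonal complement for this form. In
particular,
\begin{equation}\label{eq:lagr}
\sigma^\top\delta x=0\ \text{on }L\quad\Longrightarrow\quad(0,\sigma)\in L .
\end{equation}

Suppose that $\rho_w=0$ and $N_w$ is affinely dependent. Both facts then hold on
all of $\Sigma$. Take a minimal dependent subset $B\cup\{j\}$ of $N_w$, with
$j\notin B$. On $\Sigma$ we have $\p_j=\sum_{i\in B}\mu_i\p_i$. The barycentric
coordinates $\mu_i$ are rational functions of the squared lengths within
$B\cup\{j\}$, with the nonzero Gram determinant of $B$ as denominator. Expanding
the squares shows that
\[
\Psi(x)=x_{wj}-\sum_{i\in B}\mu_i(x)(x_{wi}-x_{ji})
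\]
vanishes on $\Sigma$. Apply \eqref{eq:lagr} to $\sigma=\nabla\Psi$. We obtain a
tangent vector of $\Sigma$ with $\delta\omega_{wj}=1$, and with $\delta\omega=0$
on all sides that have an endpoint greater than $w$.

On $\Sigma$, the entry $\rho_{wj}$ equals $-\omega_{wj}$ plus a smooth function
of the weights of the latter sides. Its derivative along this tangent vector is
therefore $-1$. This contradicts $\rho_w=0$ on $\Sigma$.
\end{proof}

\begin{theorem}\label{thm:unstable}
For a regular target, $\nabla^2V$ has a negative eigenvalue at every incorrect
equilibrium.
\end{theorem}
\begin{proof}
Otherwise Lemma~\ref{lem:psd} contradicts Lemma~\ref{lem:negative}.
\end{proof}

\subsection{Convergence}

\begin{theorem}[Stability]\label{thm:stability}
Let $\G$ be simplicial in $\R^d$ and let the gains be admissible. Let the target
be regular, which covers every nondegenerate target if $d=2$ and almost every
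target if $d\ge3$. Then every solution of \eqref{eq:law} exists for all $t\ge0$,
with all edge and leg lengths bounded away from zero. For almost every $\p(0)$,
it converges exponentially to a point of $\mathcal P^*$.
\end{theorem}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:compact}. A solution of an
analytic gradient system that stays in a compact subset of the domain converges
to a single equilibrium \cite{loj}.

By Theorem~\ref{thm:unstable} and the center-stable manifold theorem \cite{shub},
each incorrect equilibrium has a neighborhood in which the solutions that never
leave it fill a null set. Countably many such neighborhoods cover the incorrect
equilibria. A solution with an incorrect limit lies in one of these null sets at
some integer time. The flow maps are diffeomorphisms onto their images, so the
initial positions of such solutions form a null set.

Now let the limit $\p^*$ lie in $\mathcal P^*$. By Lemma~\ref{lem:rigid},
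$x(\p^*)=x(\q)$, so $\p^*$ is nondegenerate. The Hessian at $\p^*$ is
$R_W^\top KR_W$. By the same lemma, it is positive definite on the normal space
of the orbit of $\p^*$ under rigid motions. As $V$ is invariant under these
motions, there are $c,C>0$ with $cV\le\norm{\nabla V}^2\le CV$ near $\p^*$.
Eventually $\dot V\le-cV$ and $\norm{\dot\p}^2\le CV$, which gives exponential
convergence.
\end{proof}

Since the constraints are unsigned, each simplex of the limit is congruent to its
counterpart in $\q$ but may be reflected. We record two consequences. The second
applies to the unmodified law of \cite{kwon}.

\begin{corollary}
Let $d=2$, with admissible gains and a nondegenerate target.
\begin{itemize}
\item[(i)] If $\G$ is built without distance extensions and all angles are
guarded, then every solution in $\X$ converges exponentially to a point of
$\mathcal P^*$.
\item[(ii)] If $\G$ is simplicial and $n=3$, the same holds for every solution
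with a noncollinear initial position.
\end{itemize}
\end{corollary}
\begin{proof}
It suffices to exclude incorrect limits. In (i), every $\p\in\X$ is
nondegenerate. So $\omega=0$ at each equilibrium by Lemma~\ref{lem:rigid}, and
Lemma~\ref{lem:negative} gives $\e=0$.

In (ii), the signed area $a$ satisfies $\dot a=-2(\tr\Omega)a$ by
\eqref{eq:stress}. At an incorrect limit $\Omega\ne0$, so the agents are
collinear there and $a\to0$. They are not all collocated, so $\Omega$ has rank
one, and $\tr\Omega<0$ by Lemma~\ref{lem:negative}. Then the positive function
$|a|$ is eventually increasing, a contradiction.
\end{proof}

\begin{corollary}
Let $\G$ be edge-supported and simplicial, with no guarded angles, $K=I$ and a
regular target. For almost every $\p(0)$, either the solution converges
exponentially to a point of $\mathcal P^*$, or the length of some edge has
infimum zero along it.
\end{corollary}
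\begin{proof}
No opposite pair is a leg, so no guard is required. The edges connect $\V$, and
$V$ bounds their lengths from above. If they are also bounded away from zero, the
solution stays in a compact subset of $\X$. This compactness was the only use of
admissibility in Theorem~\ref{thm:stability}.
\end{proof}

\section{The Converse in the $d$-Dimensional Space}\label{sec:nec}

Let $\G$ now be any edge-supported graph. Following \cite{park}, form the
multigraph $\bG$ from the edges of $\E$, called \emph{real}, and one
\emph{$k$-edge} $(i,j)$ for each $(k,i,j)\in\A$. Let $H_k$ be the graph formed by
the $k$-edges. We call $\G$ \emph{weakly rigid} in $\R^d$ if $F_W$ determines a
generic configuration locally up to congruence. By the law of cosines, this means
that the simple graph underlying $\bG$ is generically rigid. That graph is then
$d$-connected and has at least $dn-\binom{d+1}2$ edges \cite{gss}.

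\subsection{Ambiguous Graphs}

The obstruction to convergence is a constraint whose possible values, given some
other constraints, have a gap. For distances, such gaps have been studied in
connection with realizability and Cayley configuration spaces \cite{belk,sims}.

\begin{definition}[Ambiguous graph]
The graph $\G$ is \emph{ambiguous} in $\R^d$ if there are a set $S$ of
constraints, a constraint $h_0\notin S$, a configuration $\q$ (possibly outside
$\X$), an invertible affine map $T$ of $\R^{dn}$ and a number $c$ such that:
\begin{itemize}
\item[(A1)] each leg of an angle in $S\cup\{h_0\}$ belongs to $S\cup\{h_0\}$ and
has nonzero length in $\q$ and $T\q$;
\item[(A2)] $F_h(T\q)=F_h(\q)$ for $h\in S$, and $F_h\circ T=F_h$ identically if
this value is an endpoint of $I_h$;
\item[(A3)] $c$ lies strictly between $F_{h_0}(\q)$ and $F_{h_0}(T\q)$, and no
$\p$ has $F_{h_0}(\p)=c$ together with $F_h(\p)=F_h(\q)$ for all $h\in S$.
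\end{itemize}
\end{definition}

\begin{lemma}\label{lem:trap}
Let $\G$ be ambiguous, with any gains. After the gains outside $S$ are multiplied
by a small positive constant, there are nonempty open sets of targets and of
initial positions for which $\e$ stays bounded away from zero.
\end{lemma}
\begin{proof}
Let $W=\{\p\in\X:F_{h_0}(\p)=c\}$. We claim that, for some $\eta>0$, each
$\p\in W$ has an $h\in S$ with $|F_h(\p)-F_h(\q)|\ge3\eta$. If not, take a
sequence in $W$ along which all these differences tend to zero. The edges in
$S\cup\{h_0\}$ have bounded lengths. After the components that they form are
translated separately, a subsequence converges. By (A1), the translations do not
change the constraints in $S\cup\{h_0\}$, and their legs are nonzero in the
limit. The limit contradicts (A3).

Consider a target $\q'$ with $|F_h(\q')-F_h(\q)|<\eta$ for all $h\in S$. For
$\p\in W$ and $h$ as above, $f_h(F_h(\p))\ge\eta\int_Jg_h$, where $J\subset I_h$
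is one of the intervals $F_h(\q)\pm[2\eta,3\eta]$. Hence $V\ge\delta$ on $W$,
with $\delta>0$ independent of $\q'$ and of the gains outside $S$.

The targets $\q'$ with $T\q'\in\X$ are dense. As $\q'\to\q$ among them,
$\sum_{h\in S}f_h(F_h(T\q'))\to0$ by (A2). Fix $\q'$ so close to $\q$ that this
sum is less than $\delta$ and $c$ separates $F_{h_0}(\q')$ from
$F_{h_0}(T\q')$. Then scale the other gains so that $V(T\q')<\delta$. These
strict inequalities persist for targets near $\q'$ and initial positions near
$T\q'$. The solutions never meet $W$, so $F_{h_0}$ stays on the wrong side of
$c$.
\end{proof}

To find ambiguities in every dimension, we need special configurations that are
determined by few constraints. We use the sequential orthogonal representations
of Lov\'asz, Saks and Schrijver \cite{lss}. The idea of running their
construction along a greedy ordering is from Hall's work on the delta conjecture
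\cite{hall}. The last step below is the stress argument of \cite{connelly,cgt}.
We prove all that we use.

\begin{lemma}\label{lem:core}
Let $\Gamma$ be a simple graph with minimum degree at least $r\ge2$. There are a
vertex $v$ and a vertex set $U\not\ni v$, containing exactly $r$ neighbors of
$v$, with the following properties.
\begin{itemize}
\item[(i)] There are points $\q_i\in\R^{r-1}$, $i\in U$, among which the $r$
neighbors are affinely independent, and whose distances along the edges of
$\Gamma[U]$ determine all their distances.
\item[(ii)] There are unit vectors $\q_i\in\R^r$, $i\in U$, among which the $r$
neighbors form a basis, and whose inner products along the edges of $\Gamma[U]$
determine, among unit vectors, all their inner products.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: the ordering.} Number the vertices of a component of $\Gamma$ by
always taking next a vertex with the most neighbors among those already taken.
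Let $b_i$ count the earlier neighbors of $i$. Then $b_1=0$,
$1\le b_{i+1}\le b_i+1$, and the last value is at least $r$. Choose $v$ with
$b_v=r$, and put $U=[v-1]$. Let $Z_i$ be the set of earlier non-neighbors of $i$,
let $\kappa_i=|Z_i|$, and let $D=\kappa_v=|U|-r$. The rule of selection gives
\begin{equation}\label{eq:greedy}
\kappa_i\le|Z_j\cap[i-1]|\qquad(i\le j).
\end{equation}
Call $\{z_1<\dots<z_a\}\subset U$ \emph{tame} if $a\le D$ and
$\kappa_{z_t}\le t-1$ for all $t$. By \eqref{eq:greedy}, $Z_j$ is tame for every
$j\le v$. Every $D$-element subset of $[D+1]\subset U$ is also tame, since
$z_t\in\{t,t+1\}$ and $b_{t+1}\ge1$.

\emph{Step 2: an orthogonal representation.} We find $u_i\in\R^D$, $i\in U$, such
that $u_i\perp u_j$ for $j\in Z_i$ and the vectors of each tame set are linearly
independent. This is trivial if $D=0$. Otherwise, let $E_a$ be the span of the
first $a$ coordinate vectors. We show by induction on $i$ that there is a
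sequence of choices of $u_1,\dots,u_i$, satisfying the orthogonality conditions,
along which each tame $Z\subset[i]$ is independent and its span tends to
$E_{|Z|}$.

Take such a sequence for $i-1$. Fix $\varepsilon>0$, put
$\gamma=(1,\varepsilon,\dots,\varepsilon^{D-1})$, and let $u_i$ be the orthogonal
projection of $\gamma$ onto $\{u_j:j\in Z_i\}^\perp$. As $Z_i$ is tame, $u_i$
tends to $\gamma$ with its first $\kappa_i$ entries replaced by zero. Let $Z$ be
tame, with $a$ elements of which $i$ is the largest. Then $Z\setminus\{i\}$ is
tame and $\kappa_i\le a-1$. So $Z$ is eventually independent, and its span tends
to $E_{a-1}+\spn\{\gamma\}$. This space tends to $E_a$ as $\varepsilon\to0$, and
a diagonal sequence completes the induction.

\emph{Step 3: the configuration.} Since $Z_v$ indexes a basis of $\R^D$, the
linear dependences among the $u_i$ form a space of dimension $r$. Write a basis
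of it as the columns of a $|U|\times r$ matrix with rows $w_i^\top$, so that
$\sum u_iw_i^\top=0$. No nonzero dependence is supported on $Z_v$. Hence the
$w_i$ of the $r$ neighbors of $v$ form a basis of $\R^r$. Each $u_i$ is a
combination of a basis indexed by a subset of $[D+1]\setminus\{i\}$, so
$w_i\ne0$.

We may multiply $w_i$ and divide $u_i$ by the same nonzero number. For (ii), we
use this to make $w_i=\q_i$ a unit vector. For (i), we choose coordinates in
which every $w_i$ has a nonzero first entry, and scale so that $w_i=(1,\q_i)$. In
both cases $\sum u_i\q_i^\top=0$, and in (i) also $\sum u_i=0$.

\emph{Step 4: uniqueness.} Let $\p$ have the same data as $\q$ on the edges. Put
$X_{ij}=\norm{\p_i-\p_j}^2-\norm{\q_i-\q_j}^2$ in (i), and
$X_{ij}=\p_i^\top\p_j-\q_i^\top\q_j$ in (ii). Then $X$ vanishes on the diagonal
and on edges, so $X_{ij}u_i^\top u_j=0$ for all $i,j$. The sum of these products
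is a nonzero multiple of the squared Frobenius norm of $\sum u_i\p_i^\top$. Thus
$\sum u_i\p_i^\top=0$.

In (ii), this gives $\sum_jX_{ij}u_j=0$ for all $i$. In (i), it gives
$\sum_jX_{ij}u_j=\beta$ for all $i$, where
$\beta=\sum_j(\norm{\p_j}^2-\norm{\q_j}^2)u_j$. Then $u_i^\top\beta=0$ for all
$i$, so $\beta=0$ as well. Suppose that $X\ne0$, and let $i$ index its last
nonzero row. By symmetry this row is supported on $Z_i$. This contradicts the
independence of $\{u_j:j\in Z_i\}$.
\end{proof}

\begin{lemma}\label{lem:three}
The graph $\G$ is ambiguous in $\R^d$ in each of the following cases:
\begin{itemize}
\item[(a)] a cycle of some $\bG-k$, possibly of length two, consists of real
edges and $k$-edges and contains both kinds;
\item[(b)] $(\V,\E)$ has a minor with minimum degree at least $d+1$;
\item[(c)] some $H_k$ has a minor with minimum degree at least $d$.
\end{itemize}
\end{lemma}
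\begin{proof}
Vertices that are not mentioned are placed arbitrarily.

(a) The cycle consists of a $k$-edge $(i,j)$, a real edge $(j,l)$, and a path $P$
from $l$ to $i$, which may be a single vertex. Let $h_0=(k,j)$. Let $S$ consist
of the constraints of the cycle and all their legs except $h_0$. In a coordinate
plane, place $k$ at $(0,0)$, $j$ at $(1,0)$, and all of $P$ at $(2,1)$. Let $T$
replace $\p_j$ by $\p_k+3(\p_j-\p_k)$. Then (A1) and (A2) hold, and $F_{h_0}$
takes the values $1$ and $9$ at $\q$ and $T\q$.

The constraints in $S$ force $\p_l=\p_i$, $\norm{\p_i-\p_k}^2=5$, and the cosine
$2/\sqrt5$ at $(k,i,j)$. If $F_{h_0}=4$, the law of cosines gives
$\norm{\p_j-\p_l}^2=1$ instead of $2$. So (A3) holds with $c=4$.

(b) Apply Lemma~\ref{lem:core}(i) to the minor $\Gamma$ with $r=d+1$, and let
$a_0,\dots,a_d$ be the neighbors of $v$ in $U$. Choose $\q_v$ outside the
hyperplane $\Pi$ through $\q_{a_1},\dots,\q_{a_d}$. Each $i\in U\cup\{v\}$
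corresponds to a connected branch set in $(\V,\E)$, and we place all its vertices
at $\q_i$. Let $S$ consist of the edges inside these branch sets, together with
one representative of each edge of $\Gamma[U\cup\{v\}]$ other than $(v,a_0)$. Let
$h_0$ represent $(v,a_0)$. Let $T$ translate the branch set of $v$ by the vector
from $\q_v$ to its mirror image in $\Pi$.

Condition (A1) is vacuous. No edge of $S$ of length zero leaves the branch set of
$v$, so (A2) holds. The constraints in $S$ collapse each branch set and fix $U$
up to an isometry. They then leave only the two mirror positions for $v$. These
give different values of $F_{h_0}$, because $\q_{a_0}\notin\Pi$. The midpoint of
the two values satisfies (A3).

(c) Apply Lemma~\ref{lem:core}(ii) with $r=d$, and let $a_0,\dots,a_{d-1}$ be the
neighbors of $v$ in $U$. Place $k$ at the origin, and choose a unit vector $\q_v$
outside $\Pi=\spn\{\q_{a_1},\dots,\q_{a_{d-1}}\}$. Place the branch sets and
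define $S$ and $h_0$ as in (b), now with angles, and add all their legs to $S$.
Let $T$ reflect $\p_i-\p_k$ in $\Pi$ for each $i$ in the branch set of $v$.

Condition (A1) holds. No angle of $S$ with cosine $\pm1$ leaves the branch set of
$v$, so (A2) holds. Up to an isometry, $S$ again leaves only two mirror positions
for $v$, and (A3) follows as in (b).
\end{proof}

\subsection{Characterization of the Graphs}

\begin{lemma}\label{lem:extremal}
Suppose that a simple graph on $N\ge s$ vertices has no minor with minimum degree
greater than $s$. Then it has at most $sN-\binom{s+1}2$ edges, and equality
implies that it is an $s$-tree.
\end{lemma}
\begin{proof}
The case $N=s$ is clear. Otherwise, delete a vertex $v$ of degree at most $s$ and
use induction. In the case of equality, $v$ has degree $s$ and the remaining
graph is an $s$-tree. If two neighbors $a,b$ of $v$ were not adjacent, then
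contracting $(v,a)$ would give a minor on $N-1$ vertices that violates the bound.
So the neighbors of $v$ form a clique.
\end{proof}

\begin{theorem}[Characterization]\label{thm:main}
Let $n>d\ge2$, and let $\G$ be edge-supported and weakly rigid in $\R^d$. The
following are equivalent.
\begin{itemize}
\item[(i)] $\G$ is simplicial in $\R^d$.
\item[(ii)] For all admissible gains and almost every target, almost every
solution of \eqref{eq:law} converges exponentially to a point of $\mathcal P^*$.
\item[(iii)] There are gains $g_h$ such that, for all constant weights
$\lambda_h>0$ and almost every target, the law with the gains $\lambda_hg_h$
gives $\e(t)\to0$ for almost every $\p(0)$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:stability} shows that (i) implies (ii), and (ii) clearly implies
(iii). Assume (iii). By Lemma~\ref{lem:trap}, none of the cases of
Lemma~\ref{lem:three} occurs.

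We first claim that a block of $\bG-k$ that contains a $k$-edge contains only
$k$-edges. Two distinct edges lie in one block exactly when they lie on a common
cycle. As case (a) is excluded, the claim holds for the subgraph of real edges
and $k$-edges. Any other edge $(a,b)$ of $\bG-k$ is an $l$-edge with $l\ne k$.
Adding it merges it with the blocks of the real edges $(l,a)$ and $(l,b)$, and
changes no other block. This proves the claim.

Let $d\ge3$. If $\A=\emptyset$, then $(\V,\E)$ is a $d$-tree by
Lemma~\ref{lem:extremal}, since case (b) is excluded. Otherwise, let $k$ be an
apex. The multigraph $\bG-k$ is 2-connected, so by the claim it equals $H_k$.
Hence every real edge contains $k$, and every other vertex is joined to $k$ by a
leg. No other vertex meets two real edges, so $k$ is the only apex. The number of
edges of $H_k$ is at least
\[
dn-\tbinom{d+1}2-(n-1)=(d-1)(n-1)-\tbinom d2 .
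\]
Since case (c) is excluded, $H_k$ is a $(d-1)$-tree by Lemma~\ref{lem:extremal}.
Thus $\G$ is a cone.

Let $d=2$. Each $H_k$ is a forest, since case (c) is excluded. By the claim,
every $k$-edge $(i,j)$ is a bridge of $\bG-k$. So $\bG$ is simple, and $(i,j)$
lies in no triangle other than $kij$. Moreover, $\bG$ is obtained by gluing two
graphs to this triangle, along $(k,i)$ and $(k,j)$ respectively. Because $K_4$ is
3-connected, a $K_4$ minor of $\bG$ is a minor of one of these two graphs. It
therefore survives the deletion of $(i,j)$. Repeating this for all angles would
leave a $K_4$ minor in $(\V,\E)$, which is the excluded case (b).

So $\bG$ has no $K_4$ minor. Every simple graph with minimum degree at least
three has one \cite{dirac}, and hence $\bG$ is a 2-tree by
Lemma~\ref{lem:extremal}. A 2-tree can be grown from any of its edges, and we
start from a real one. Each base is either the initial edge or lies in two
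triangles, so it is real. If both new sides of a step are real, the step is a
distance extension. If one of them is a $k$-edge, the new triangle is the
triangle of that angle, and the step is a mixed extension. Thus $\G$ is
simplicial.
\end{proof}

\section{CONCLUSIONS}\label{sec:concl}

Three results were obtained. First, with unit gains the three-agent law can end
in a collision from an open set of initial positions. Second, with admissible
gains, almost global exponential convergence holds on simplicial graphs with any
number of agents, for every nondegenerate target in the plane and almost every
target in higher dimension. Third, in every dimension these are the only
edge-supported weakly rigid graphs on which the law converges almost globally for
all weights and almost all targets. We have not classified the graphs whose
angles have legs outside $\E$. For those we give only a sufficient condition, and
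only in the plane.

\end{document}
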